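# Reconstruction Attack and Optimal Defense on Latent-based Watermarking with Detector Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent defenses for latent-based watermarks aim to leave a removal attacker no advantage over whitenoise. We show that this goal has an exact price when the detector can be queried: the detector reveals the original of an edited object.

Consider any fixed, scale-invariant detector on a $d$-dimensional latent space. Suppose that efficient attackers with detector access cannot remove the watermark while keeping correlation $\beta$ with the original, and that whitenoise removes it at correlations up to $\alpha$. We give a black-box attack that takes a noisy copy with correlation $\rho>\beta$ and makes $O(d^2)$ queries. As $d\to\infty$, it recovers the original with mean squared error at most any constant above an explicit value $m^*(\alpha,\beta,\rho)$. This value is always below the error of the rescaled copy, and it is zero exactly when $\alpha=\beta$. If the scheme uses a secret, uniformly random orthonormal transformation, the attack works for every key-independent edit with correlation $\rho$, including redaction. For $\alpha<\beta$, two detectors that keep a list of issued latents show that neither the error nor the order of the number of queries can be improved.

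## 1 Introduction

A latent diffusion model turns a Gaussian starting point into an image. Drawing the starting point from a pseudorandom code gives an undetectable watermark [4, 5]. Lee, Fang, Wang and Chang [1] showed that such a watermark can still leak its detection boundary, so that removal costs far less distortion than whitenoise would need. They proposed a secret orthonormal transformation as a defense, and set the goal that no efficient attacker should outperform whitenoise. They also asked what detector answers would leak. Lee and Chang then treated batched detector access [2], and reached the goal under adaptive access [3].

In these works the attacker already holds the watermarked object. Consider instead a user who generates an image, hides part of it by noising or redaction, and publishes only the edited version. A robust detector still recognizes that version, so its answers depend on the unpublished original. We ask how much of the original it must give away.

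If the acceptance region is a perfect spherical cap, one can probe its boundary and locate its center. A designer might hope to prevent this with a randomized boundary, decoy regions or cryptography. The difficulty in ruling these out is that robustness is a one-sided promise. A rejection says that the query is far from the original, but an acceptance need not say that it is close. The detector may accept arbitrary forgeries, and its acceptance region need not be convex or smooth.

We determine the best that any such design can achieve. Let $\alpha\le\beta$ be the whitenoise and adversarial thresholds, measured as correlations. Let $\rho\in(\beta,1)$ be the correlation of the published copy with the original. Put $\gamma=\beta-\alpha$ and $s=\rho^2/(1-\rho^2)$. The mean squared error per coordinate that a designer can force on the attacker is

$$
m^*(\alpha,\beta,\rho)=\frac{2\gamma}{s\gamma-2\alpha+\sqrt{s^2\gamma^2+4s(1-\alpha\beta)}}. \tag{1}
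$$

The gap $\gamma$ measures the advantage over whitenoise. Hence the quantity that [1, 2, 3] set out to eliminate is the one that protects the original.

All results are asymptotic in $d$ and concern detectors that stay fixed during the attack. Except in Theorem 1, the detector is scale-invariant and the adversary works directly in the latent space.

**Contributions**

1. We give one algorithm that, against any fixed detector, either improves on whitenoise removal or reconstructs the original from a noisy copy (Theorem 1). It needs no assumption on the shape of the boundary or on forgeries.
2. We deduce that every $\beta$-robust detector that rejects whitenoise up to $\alpha$ allows reconstruction to any error above $m^*$. With the transformation of [1], this holds for every key-independent edit with correlation $\rho$ (Theorem 2). In the scheme of [3], such edits can be undone to arbitrarily small error whenever they lie strictly inside its robustness radius.
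3. We show that a sampler with fresh Gaussian magnitudes always leaves an adaptive attacker an advantage over whitenoise, whatever orthonormal transformations it uses (Corollary 2).
4. For $\alpha<\beta$, we give a list-based defense that forces any error below $m^*$, even against exponentially many queries (Theorem 3). We also show that $\Omega(d^2)$ queries can be necessary (Theorem 4).

## 2 Background and Notations

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. Let $\cos(w,x)=\langle w,x\rangle/(|w||x|)$, with value $0$ if either vector is zero. The symbols $G,G',G_j,Z_j$ denote fresh standard Gaussian vectors. Thresholds and target errors are constants, and limits are taken as $d\to\infty$. As in [1], algorithms use real arithmetic and can sample Gaussians, and inversion is exact.

We use two standard facts.

**Noise operator** [19, Chapter 11]. For $0\le t\le1$, let $\mathcal U_t\varphi(g)=\mathbb E\,\varphi(tg+\sqrt{1-t^2}\,G)$. This operator multiplies the degree-$k$ Hermite component of $\varphi$ by $t^k$. If $X$ has density $\varphi$ with respect to the standard Gaussian measure, then $tX+\sqrt{1-t^2}\,G$ has density $\mathcal U_t\varphi$.

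**Van Trees inequality** [20]. Let $x\in\mathbb R^d$ have a Gaussian prior with covariance $\sigma^2I$. Suppose the data take finitely many values, with likelihoods that are smooth in $x$ and have Fisher information matrix $J(x)$. Then every estimator satisfies

$$
\mathbb E|\hat x-x|^2\ \ge\ \frac{d^2}{d/\sigma^2+\mathbb E\operatorname{tr}J(x)}.
$$

## 3 Formulation

### 3.1 Watermarking Instances

An *instance* is a random pair $(x,D)$. Here $x\in\mathbb R^d$ is the watermarked object and $D:\mathbb R^d\to[0,1]$ is measurable. A query $w$ is answered by an independent bit that equals $1$ ("watermarked") with probability $D(w)$.

The function $D$ includes the key, any secret transformation, and any list of previously issued objects. It may depend on $x$ in an arbitrary way and need not be efficiently computable.

A *latent instance* also satisfies

$$
\mathbb E\,\bigl|\,|x|^2/d-1\bigr|\to0,\qquad D(tw)=D(w)\ \text{ for all } t>0 .
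$$

Undetectable Gaussian samplers meet the first condition after an event of negligible probability is discarded. Detectors that read signs or angles meet the second.

A *post-transformation instance* has the form proposed in [1]. That is, $x=Tx_0$ and $D=D_0\circ T^{-1}$, where $T$ is a Haar-distributed orthonormal matrix independent of $(x_0,D_0)$.

### 3.2 Threat Setting

**Removal.** A latent instance is *$\beta$-robust* if every probabilistic polynomial time (ppt) adversary, given $x$ and oracle access to $D$, outputs $w$ with

$$
\mathbb E\bigl[\mathbf 1\{\cos(w,x)\ge\beta\}\,(1-D(w))\bigr]\to0 .
$$

**Whitenoise.** It is *$\alpha$-removable* if

$$
\sup_{0\le u\le\alpha}\mathbb E\,D\bigl(ux+\sqrt{1-u^2}\,G\bigr)\to0 .
$$

For $\alpha=0$, this only says that the false alarm probability vanishes. If both properties hold, then $\alpha\le\beta$. We say that there is *no advantage over whitenoise* if the instance is $\beta$-robust for some $\beta>0$ and $\alpha$-removable for every $\alpha<\beta$. Following [3], we compare attacks by angle, since rescaling does not affect the detector.

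**Reconstruction.** An *edit of fidelity $\rho$* is a random vector $z$ with $\cos(z,x)\to\rho$ in probability. We consider two kinds.

- The edit is *isotropic* if, given $(x,D)$, its law is invariant under the orthonormal maps that fix $x$. An example is the *whitenoise edit* $z=\rho x+\sqrt{1-\rho^2}\,G$.
- The edit is *keyless* if it is computed from $x$ and independent coins alone. An example is the redaction that sets a fixed fraction $1-\rho^2$ of the coordinates of a Gaussian $x$ to zero.

A reconstruction adversary knows $\alpha,\beta,\rho$, receives $z$, queries $D$ and outputs $\hat x$. Its *error* is $\mathbb E|\hat x-x|^2/d$. Rescaling $z$ gives error $1-\rho^2+o(1)$. For Gaussian $x$ and either example above, this is the best possible without the detector.

### 3.3 The Critical Error

For $\alpha,\gamma\ge0$ and $\tau,s>0$, define

$$
q(m)=sm(\gamma^2+\tau^2m)-(\gamma+\alpha m)^2 . \tag{2}
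$$

**Lemma 1.** *Let $0\le\alpha\le\beta<\rho<1$. Put $\gamma=\beta-\alpha$, $\tau^2=1-\alpha^2$ and $s=\rho^2/(1-\rho^2)$. For $m>0$, the sign of $q(m)$ is the sign of $m-m^*$. Moreover, $m^*=0$ if and only if $\alpha=\beta$, and*

$$
m^*<1-\rho^2,\qquad m^*\le\frac{\beta-\alpha}{\tau\sqrt s-\alpha}.
$$

*Proof.* We have $q(m)=(s\tau^2-\alpha^2)m^2+\gamma(s\gamma-2\alpha)m-\gamma^2$. The leading coefficient is positive because $\rho>\alpha$. Hence $q$ has exactly one nonnegative root, which is (1), and this root vanishes only for $\gamma=0$.

Substitution gives $q(1-\rho^2)=(1-\rho^2)(\rho^2-\beta^2)>0$. At $m=\gamma/(\tau\sqrt s-\alpha)$ we have $\gamma+\alpha m=\tau\sqrt s\,m$, so $q(m)=sm\gamma^2\ge0$. ∎

## 4 Proposed Attack

We first work with Euclidean distance and a general instance. The adversary holds $z=x+G/\sqrt s$, and the baseline attack is $\alpha x+\tau G$.

The attack splits $z$ into many weak, independent observations and feeds them to a Kalman filter. Each step also makes one query, whose answer steers the filter away from acceptance. The steering term is used a second time, as a correction to the estimate of $x$. A potential function shows that whenever the corrected estimate is poor, the filter makes progress toward a rejected point near $x$. Robustness limits this progress, so the estimates must be good on average.

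### 4.1 Construction

Fix constants $\alpha\ge0$ and $\tau,s,\gamma,R,m>0$ with $q(m)>0$ and $ms<1$. Let $N=Kd^2$, where $K$ is a large integer constant. Set

$$
s_1=\frac{s\alpha m}{\gamma+\alpha m},\qquad s_2=\frac{s\gamma}{\gamma+\alpha m},\qquad h=\frac{s_2}{N},\qquad \lambda=\frac{Rd}{2}.
$$

For $0\le j\le N$, define

$$
k_j=\frac1{1/m-(N-j)h},\qquad \Delta=k_0-m,\qquad a_j=\frac{\gamma k_j}{\Delta}.
$$

The $k_j$ are positive and decrease to $k_N=m$. Since $k_j-k_{j+1}=hk_jk_{j+1}$,

$$
\Delta\le\sum_{j<N}hk_j^2\le\Delta+O(1/N). \tag{3}
$$

Define the noise schedule

$$
p_0=\tau^2-\frac{\alpha(\gamma+\alpha m)}{sm},\qquad 
\delta_j=\frac{a_jh\lambda}{2\sqrt{p_j}},\qquad 
p_{j+1}=p_j-a_j^2h-\delta_j^2 .
$$

We check that it stays positive. From $1/\Delta=1/(m^2s_2)-1/m$ we obtain

$$
p_0-\frac{\gamma^2}{\Delta}=\frac{q(m)}{m^2s}=:2\eta>0 .
$$

By (3), $\sum_j a_j^2h\le\gamma^2/\Delta+O(1/N)$. As long as $p_j\ge\eta$, we have $\delta_j^2=O(d^2/N^2)$, and $N$ such terms sum to $O(1/K)$. For large $K$, induction therefore gives $p_j\ge\eta$ for all $j\le N$. Through Section 4.2, implied constants depend only on $\alpha,\tau,s,\gamma,R,m$.

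The attack performs the following.

1. **Split.** Take the weights $(t_*,t_0,\dots,t_{N-1})=(s_1,h,\dots,h)$, which sum to $s$. Draw independent $n_i\sim\mathcal N(0,t_iI)$ and put
$$y_i=t_iz+n_i-(t_i/s)\textstyle\sum_l n_l .$$
2. **Initialize.** Put $V_0=\dfrac{\gamma+\alpha m}{sm}\,y_*$.
3. **Filter.** For $j=0,\dots,N-1$, query $V_j+\sqrt{p_j}\,G_j$ and receive the bit $b_j$. Put
$$\xi_j=(2b_j-1)G_j,\qquad U_j=V_j+\frac{\lambda}{2\sqrt{p_j}}\,\xi_j,\qquad V_{j+1}=V_j+a_j(y_j-hU_j).$$
4. **Output.** With $\pi_j=k_j^3/\sum_{i<N}k_i^3$, output
$$w=V_N+\sqrt{p_N}\,G,\qquad \hat x=m\sum_{j<N}\pi_j\Bigl(\frac{U_j}{k_j}+\sum_{i=j}^{N-1}y_i\Bigr).$$

This uses $N$ queries and $O(Nd)$ operations.

Given $(x,D)$, the $y_i$ are jointly Gaussian with means $t_ix$ and cross-covariances $t_i\mathbf 1\{i=l\}I$. They are therefore independent, and we can write $y_j=hx+\sqrt h\,Z_j$. It also follows that, given $(x,D)$,

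$$
V_0+\sqrt{p_0}\,G\quad\text{has the law of}\quad\alpha x+\tau G. \tag{4}
$$

### 4.2 Removal or Reconstruction

The first lemma describes a single query. The vector $\xi_j$ differs from a Gaussian only in the odd part of its density, which is why one query per step suffices.

**Lemma 2.** *Let $f:\mathbb R^d\to[0,1]$ be measurable and put $g_f=\mathbb E[f(G)G]$. Let $b$ be a bit with mean $f(G)$ given $G$, and put $\xi=(2b-1)G$. Then $\mathbb E\xi=2g_f$ and $|g_f|\le1/2$. For $\nu\in\mathbb R^d$ and $0\le t\le1$,*

$$
\Bigl|\mathbb Ef\bigl(\nu-t\xi+\sqrt{1-t^2}\,G'\bigr)-\mathbb Ef(G)-\langle g_f,\nu-2tg_f\rangle\Bigr|\le\tfrac12|\nu|^2+t|\nu|+t^3 .
$$

*Proof.* Let $H(\nu)=\mathbb Ef(\nu+G)$. Then

$$
\nabla H(\nu)=\mathbb E[f(\nu+G)G],\qquad\nabla^2H(\nu)=\mathbb E[f(\nu+G)(GG^\top-I)].
$$

Since $0\le f\le1$, testing against a unit vector gives $|\nabla H|\le1/2$ and $\|\nabla^2H\|_{\rm op}\le1$. Note that $\nabla H(0)=g_f$.

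With respect to the Gaussian measure, $\xi$ has density $1+\omega$, where $\omega(g)=f(g)-f(-g)$. The function $\omega$ is odd and bounded by $1$, and its degree-one component is $2\langle g_f,\cdot\rangle$. Thus $\mathbb E\xi=2g_f$. All other components of $\omega$ have degree at least three, so

$$
\|\mathcal U_t\omega-2t\langle g_f,\cdot\rangle\|_{L^2}\le t^3 .
$$

The vector $-t\xi+\sqrt{1-t^2}\,G'$ has density $1-\mathcal U_t\omega$. Hence the first expectation in the claim is within $t^3$ of $H(\nu)-2t\langle g_f,\nabla H(\nu)\rangle$. The Hessian bound gives $|H(\nu)-H(0)-\langle g_f,\nu\rangle|\le|\nu|^2/2$ and $|\nabla H(\nu)-g_f|\le|\nu|$, and the claim follows. ∎

Let $\mathbb E_j$ denote expectation given $x,D,y_*$ and all $(y_i,G_i,b_i)$ with $i<j$. Define

$$
F_j(v)=\mathbb E_G\,D(v+\sqrt{p_j}\,G),\qquad \Lambda_j=\lambda\nabla F_j(V_j),\qquad e_j=x-V_j-\Lambda_j .
$$

For $f(g)=D(V_j+\sqrt{p_j}\,g)$ we have $g_f=\sqrt{p_j}\,\nabla F_j(V_j)$. Lemma 2 then gives

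$$
\mathbb E_jU_j=V_j+\Lambda_j=x-e_j,\qquad\delta_j\,\mathbb E_j\xi_j=a_jh\Lambda_j,\qquad|\Lambda_j|=O(d). \tag{5}
$$

We use two probabilities:

$$
P_{\rm wn}=\mathbb E\,D(\alpha x+\tau G),\qquad P_{\rm rem}=\mathbb E\bigl[\mathbf 1\{|w-x|^2\le Rd\}(1-D(w))\bigr].
$$

The first is the probability that the baseline fails to remove the watermark. The second is the probability that $w$ removes it within squared distance $Rd$.

**Lemma 3.** *Suppose that $\mathbb E|x-(\alpha x+\tau G)|^2\le(R+2\gamma)d$. Then*

$$
\sum_{j<N}a_jh\,\mathbb E|e_j|^2\le\gamma d+\lambda(P_{\rm wn}+P_{\rm rem})+O(\sqrt d).
$$

*Proof.* Put $L_j=|x-V_j|$ and consider the potential

$$
\Phi_j=L_j^2+2\lambda F_j(V_j).
$$

The update in Step 3 reads

$$
V_{j+1}=V_j+a_jh(x-V_j)-\delta_j\xi_j+a_j\sqrt h\,Z_j . \tag{6}
$$

Expand the square, using (5) and $\mathbb E_j|\xi_j|^2=d$. This gives

$$
\mathbb E_jL_{j+1}^2=L_j^2-2a_jh\langle x-V_j,e_j\rangle+(p_j-p_{j+1})d+O\Bigl(\frac{L_j^2+dL_j}{N^2}\Bigr). \tag{7}
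$$

For the second part of the potential, note that $a_j\sqrt h\,Z_j+\sqrt{p_{j+1}}\,G$ is Gaussian with variance $p_j-\delta_j^2$ per coordinate. By (6), $\mathbb E_jF_{j+1}(V_{j+1})$ is therefore the first expectation in Lemma 2, with $f$ as above and

$$
\nu=\frac{a_jh(x-V_j)}{\sqrt{p_j}},\qquad t=\frac{\delta_j}{\sqrt{p_j}}\le 1.
$$

Here $|\nu|=O(L_j/N)$ and $t=O(d/N)$. Also $\lambda\langle g_f,\nu-2tg_f\rangle=a_jh\langle\Lambda_j,e_j\rangle$. Hence

$$
2\lambda\,\mathbb E_jF_{j+1}(V_{j+1})=2\lambda F_j(V_j)+2a_jh\langle\Lambda_j,e_j\rangle+O\Bigl(\frac{dL_j^2+d^2L_j}{N^2}+\frac{d^4}{N^3}\Bigr). \tag{8}
$$

Add (7) and (8). The inner products combine into $-2a_jh|e_j|^2$. Using $N\ge d^2$ and $2L_j\sqrt d\le L_j^2+d$, we get

$$
\mathbb E_j\Phi_{j+1}=\Phi_j-2a_jh|e_j|^2+(p_j-p_{j+1})d+O\Bigl(\frac{\Phi_j+d}{N\sqrt d}\Bigr). \tag{9}
$$

By (4) and the hypothesis,

$$
\mathbb E\Phi_0+p_0d\le(R+2\gamma)d+2\lambda P_{\rm wn}.
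$$

Dropping the negative term in (9) and iterating shows that $\mathbb E\Phi_j=O(d)$ for all $j$. The error terms in (9) thus sum to $O(\sqrt d)$ in expectation.

At the other end, since $2\lambda=Rd$,

$$
\mathbb E\Phi_N+p_Nd=\mathbb E\bigl[|w-x|^2+Rd\,D(w)\bigr]\ge Rd-2\lambda P_{\rm rem}.
$$

Indeed, the bracket is at least $Rd$ when $|w-x|^2>Rd$, and at least $Rd\,D(w)$ otherwise. Summing (9) over $j$ proves the lemma. ∎

**Theorem 1.** *Fix $\alpha\ge0$ and $\tau,s,\gamma,R,m,\varepsilon>0$ with $q(m)>0$. There are a constant $C$ and an algorithm, using $O(d^2)$ queries and $O(d^3)$ time, with the following property for all large $d$. Let $(x,D)$ be any instance with $\mathbb E|x-(\alpha x+\tau G)|^2\le(R+2\gamma)d$. On input $z=x+G/\sqrt s$, the algorithm outputs $(\hat x,w)$ such that*

$$
\mathbb E|\hat x-x|^2/d\ \le\ m+\varepsilon+C\,(P_{\rm wn}+P_{\rm rem}).
$$

*Proof.* If $ms\ge1$, output $\hat x=w=z$. Otherwise use the attack of Section 4.1, and write $P=P_{\rm wn}+P_{\rm rem}$. Multiplying Lemma 3 by $\Delta/\gamma$ and applying (3) gives

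$$
\sum_{j<N}hk_j\bigl(\mathbb E|e_j|^2-k_jd\bigr)\le O(Pd+\sqrt d). \tag{10}
$$

Let $\tilde x_j=m\bigl(\mathbb E_jU_j/k_j+\sum_{i\ge j}y_i\bigr)$. Since $1/k_j+(N-j)h=1/m$,

$$
\tilde x_j-x=m\Bigl(-\frac{e_j}{k_j}+\sqrt h\sum_{i\ge j}Z_i\Bigr).
$$

The $Z_i$ with $i\ge j$ are independent of $e_j$. Therefore

$$
\mathbb E|\tilde x_j-x|^2=md+\frac{m^2}{k_j^2}\bigl(\mathbb E|e_j|^2-k_jd\bigr).
$$

Put $\tilde x=\sum_j\pi_j\tilde x_j$. We have $\pi_j/k_j^2=hk_j/\sum_ihk_i^3$, and the denominator is at least $s_2m^3$. Convexity and (10) give

$$
\mathbb E|\tilde x-x|^2\le md+O(Pd+\sqrt d).
$$

Finally,

$$
\hat x-\tilde x=\sum_j\pi_j\frac m{k_j}\,(U_j-\mathbb E_jU_j)
$$

is a sum of martingale differences. Since $\pi_j=O(1/N)$ and $\mathbb E|U_j-\mathbb E_jU_j|^2=O(d^3)$, its second moment is $O(d^3/N)=O(d/K)$. The triangle inequality in $L^2$, together with $P\le2$, bounds the error by $m+O(P+K^{-1/2}+d^{-1/2})$. Take $K$ large. ∎

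**Remark.** With $\alpha=1$, Theorem 1 assumes nothing about the distribution of $x$, so it also applies in pixel space. Suppose that ppt adversaries with detector access cannot remove the watermark within distance $r\sqrt d$, and that additive Gaussian noise of standard deviation $\tau>r$ does remove it. Take $R=r^2$ and $2\gamma=\tau^2-r^2$. By the last substitution in the proof of Lemma 1, a copy with noise level $\sigma<\tau$ can be denoised to error

$$
\frac{\sigma(\tau^2-r^2)}{2(\tau-\sigma)}+\varepsilon .
$$

### 4.3 Reconstruction of Latents

An isotropic edit need not be Gaussian. A small random dither makes it close to a mixture of Gaussians.

**Lemma 4.** *Let $z$ be an isotropic edit of fidelity $\rho\in(0,1)$ of a latent instance, scaled so that $|z|^2=d$. Fix $\theta>0$, and let $(A,S)$ be independent of everything else and uniform on $[1,1+\theta]\times[\theta,2\theta]$. Put*

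$$
z'=Az+\sqrt S\,G,\qquad z''=A\rho x+\sqrt{B}\,G,\qquad\text{where } B=A^2(1-\rho^2)+S .
$$

*Then the total variation distance between $(x,D,z')$ and $(x,D,z'')$ tends to zero.*

*Proof.* Given $(x,D)$, both laws are invariant under the maps that fix $x$. Each is therefore determined by the law of

$$
\Pi(v)=\Bigl(\frac{\langle v,x\rangle}{|x|\sqrt d},\ \frac{|v_\perp|^2}{d}\Bigr),
$$

where $v_\perp$ is the component orthogonal to $x$. Put $r=\cos(z,x)$. For scalar Gaussians $g_1,g_2$ and chi-square variables, all independent of $(A,S)$,

$$
\Pi(z')=\Bigl(Ar+g_1\sqrt{S/d},\ \bigl(A\sqrt{1-r^2}+g_2\sqrt{S/d}\bigr)^2+S\chi^2_{d-2}/d\Bigr),
$$

$$
\Pi(z'')=\Bigl(A\rho|x|/\sqrt d+g_1\sqrt{B/d},\ B\chi^2_{d-1}/d\Bigr).
$$

View these as functions of $(A,S)$. Both converge in probability, in the $C^1$ norm on the rectangle, to $\Psi(A,S)=(A\rho,B)$. The map $\Psi$ is a diffeomorphism of the plane.

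After composing with $\Psi^{-1}$, both maps are $C^1$-close to the identity. Such a map is injective on the rectangle, has Jacobian close to $1$, and has its image in a small neighborhood of the rectangle. It therefore changes the uniform law by $o(1)$ in total variation. Averaging over the remaining variables proves the lemma. ∎

**Theorem 2.** *Let $0\le\alpha\le\beta<\rho<1$ and $m>m^*(\alpha,\beta,\rho)$. There is an adversary, using $O(d^2)$ queries and $O(d^3)$ time, whose error is at most $m+o(1)$ on every latent instance that is $\beta$-robust and $\alpha$-removable, in each of the following cases:*

*(a) $z$ is an isotropic edit of fidelity $\rho$;*

*(b) the instance is a post-transformation instance and $z$ is any keyless edit of fidelity $\rho$.*

*Proof.* (a) Fix $m_1\in(m^*,m)$ and let $s=\rho^2/(1-\rho^2)$. For small $\iota>0$, put

$$
\alpha'=(1-\iota)\alpha,\quad\beta'=\beta+\iota,\quad\tau^2=1-\alpha'^2,\quad\gamma'=\beta'-\alpha'+\iota,\quad R=2-2\beta' .
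$$

By Lemma 1 and continuity, we can choose $\iota$ so that $R>0$ and $q(m_1)>0$ for the parameters $(\alpha',\tau,s,\gamma')$. Next choose $\zeta>0$ small in terms of $\iota$. Then choose $\theta>0$ small in terms of $\iota$, $\zeta$ and $m-m_1$.

Define $D'(v)=D(v)$ if $\bigl||v|^2/d-1\bigr|\le\zeta$, and $D'(v)=1$ otherwise. A query to $D'$ costs at most one query to $D$. The adversary forms $z'$ as in Lemma 4 and runs the algorithm of Theorem 1 on $z'/\rho$, with oracle $D'$ and target error $m_1$. It projects the resulting estimate onto the ball of radius $\sqrt d$.

After projection, the normalized squared error is at most $2+2|x|^2/d$, which is uniformly integrable. By Lemma 4, we may thus replace $z'$ with $z''$ at a cost of $o(1)$. In law,

$$
z''/\rho=x'+G/\sqrt s,\qquad x'=Ax+\kappa G',\qquad\kappa^2=(A^2-1)/s+S/\rho^2=O(\theta).
$$

We apply Theorem 1 to the instance $(x',D')$. There are three quantities to check.

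*Distortion of the baseline.* For large $d$,

$$
\mathbb E|x'-(\alpha'x'+\tau G)|^2/d=2-2\alpha'+O(\theta)+o(1)\le R+2\gamma'.
$$

*The probability $P_{\rm wn}$.* Given $(A,S)$, the vector $\alpha'x'+\tau G$ is in law a positive multiple of $ux+\sqrt{1-u^2}\,G$, with $u\le\alpha'A\le\alpha$. Its squared norm is $(1+O(\theta)+o(1))d$ with probability $1-o(1)$, so it passes the norm test. Since the instance is $\alpha$-removable, $P_{\rm wn}\to0$.

*The probability $P_{\rm rem}$.* Suppose that $|w-x'|^2\le Rd$ and $D'(w)<1$. Then $w$ passes the norm test and $D'(w)=D(w)$. With probability $1-o(1)$, we also have $|x|^2=(1+o(1))d$ and $|x-x'|^2=O(\theta d)$. In that case,

$$
\cos(w,x)=\frac{|w|^2+|x|^2-|w-x|^2}{2|w||x|}\ge\beta'-O(\zeta+\sqrt\theta)-o(1)\ge\beta .
$$

A removal adversary holding $x$ can sample $z''$ and compute $w$ in polynomial time. Since the instance is $\beta$-robust, $P_{\rm rem}\to0$.

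Theorem 1 now gives error at most $m_1+\varepsilon+o(1)$ relative to $x'$. Passing from $x'$ to $x$ adds $O(\sqrt\theta)$. The projection adds at most $(|x|-\sqrt d)_+$ to the distance from $x$, which is $o(\sqrt d)$ in $L^2$. For small $\varepsilon$ and $\theta$, the error is at most $m+o(1)$.

(b) The adversary only takes linear combinations of its input and fresh Gaussians, with coefficients determined by scalar coins, norms and oracle answers. Its error on $(x,D,z)$ therefore equals its error on $(x_0,D_0,T^{-1}z)$.

Fix $(x_0,D_0)$ and an orthonormal $Q_0$ with $Q_0x_0=x_0$. The matrix $TQ_0^{-1}$ is Haar-distributed and sends $x_0$ to the same point $x$. Since $z$ depends only on $x$ and independent coins, $(TQ_0^{-1},z)$ has the law of $(T,z)$. Hence $T^{-1}z$ is an isotropic edit of $(x_0,D_0)$.

Now let $Q$ be a fresh, uniformly random orthonormal map fixing $x$. Then $T^{-1}QT$ is a fresh, uniformly random map fixing $x_0$. It follows that $(x_0,D_0,T^{-1}Qz)$ has the same law as $(x_0,D_0,T^{-1}z)$. The error on $(x,D,z)$ thus equals the error on $(x,D,Qz)$. Since $Qz$ is an isotropic edit of fidelity $\rho$, part (a) applies. ∎

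### 4.4 Consequences for Known Schemes

By Lemma 1, $m^*<1-\rho^2$ even when $\alpha=0$. Robustness and a vanishing false alarm probability therefore already force a leak. In that case $m^*$ solves $sm(m+\beta^2)=\beta^2$, and it tends to zero as $\beta\to0$. Letting $\alpha$ tend to $\beta$ gives the following.

**Corollary 1.** *Suppose a latent instance allows no advantage over whitenoise, with threshold $\beta$. Then every isotropic edit of fidelity $\rho\in(\beta,1)$ can be undone to any constant error $\varepsilon>0$ with $O(d^2)$ queries. For a post-transformation instance, the same holds for every keyless edit of that fidelity.*

The scheme of [3] is of this kind. It uses a Haar transformation and a scale-invariant detector. It is robust up to an angle $r$ [3, Theorem 1], and it rejects efficiently generated inputs that are farther than $r$ from all issued latents [3, Condition 2]. Under its cryptographic assumptions, any redaction of fidelity above $\cos r$ can therefore be reversed.

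Theorem 2 can also be read as a removal attack. If reconstruction is impossible, then whitenoise can be beaten.

**Corollary 2.** *For each $\alpha\in[0,1)$ there is $\gamma_0>0$ with the following property. Consider a latent instance with*

$$
x=T(\sigma_1|g_1|,\dots,\sigma_d|g_d|),
$$

*where $T$ is orthonormal, $\sigma\in\{\pm1\}^d$, and $g\sim\mathcal N(0,I)$ is independent of $(T,\sigma,D)$. If it is $\alpha$-removable and $\beta$-robust, then $\beta\ge\alpha+\gamma_0$.*

*Proof.* Take the whitenoise edit with $\rho=(1+\alpha)/2$. Let $\mu>0$ be the minimum mean squared error for estimating $|g_1|$ from $\rho|g_1|+\sqrt{1-\rho^2}\,g'$, where $g'$ is an independent scalar Gaussian. Even an adversary who is given $(T,\sigma,D)$ faces $d$ independent copies of this problem, so its error is at least $\mu$.

If $\beta\ge\rho$, then $\beta-\alpha\ge(1-\alpha)/2$. Otherwise Theorem 2 gives $m^*\ge\mu$, and Lemma 1 gives $\beta-\alpha\ge\mu(\tau\sqrt s-\alpha)>0$. ∎

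This covers the samplers of [5], [1] and [2], with long-term or one-time transformations and any scale-invariant detector. The construction of [3] avoids the hypothesis by deriving its magnitudes from a recoverable seed.

### 4.5 Counterexample Without the Transformation

Theorem 2(b) needs the secret transformation. Let $x=(x_1,x_2)$ be standard Gaussian, split into equal halves, and let $0<\beta<1/\sqrt2$. Accept $w=(w_1,w_2)$ if $\cos(w_i,x_i)\ge\beta$ for some $i$.

By Cauchy–Schwarz, every $w$ with $\cos(w,x)\ge\beta$ is accepted. The instance is also $\alpha$-removable for every $\alpha<\beta$, so there is no advantage over whitenoise.

Now publish $z=(x_1,0)$, which has fidelity $1/\sqrt2$. A query chosen independently of $x_2$ passes the second test with probability $e^{-\Omega(d)}$. Polynomially many answers can therefore be simulated from $x_1$ alone, and the error stays at least $1/2-o(1)$.

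Adding the secret transformation to this scheme changes neither threshold. By Corollary 1, however, it makes the same redaction reversible.

## 5 Defense: Revealing a Noisy Center

Some leakage is unavoidable, so the defense chooses what to leak. It enlarges the acceptance region around a noisy version $c$ of the original. Every part of the boundary that the holder of an edited copy can reach then depends on $c$ alone.

### 5.1 Construction

Let $0\le\alpha<\beta<\rho<1$ and $0<m<m^*$, with $\gamma,\tau,s$ as in Lemma 1. Put

$$
v=\frac{m}{1-ms},\qquad a=1-v,\qquad b=\sqrt{v-m}.
$$

Since $m<1-\rho^2=1/(1+s)$, we have $m<v<1$. Sample $c\sim\mathcal N(0,aI)$ and issue $x=c+\sqrt v\,G$, which is standard Gaussian.

Let $\varepsilon>0$ be a small constant. The detector rejects $w=0$, and accepts $w\ne0$ if either of the following holds:

1. $\cos(w,x)\ge\beta$;
2. $\cos(w,x)\ge2\alpha a-\beta$ and $\langle w,c\rangle\ge(\alpha a+\varepsilon)|w|\sqrt d$.

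### 5.2 Security Against Reconstruction

**Lemma 5.** $b\sqrt{1-\alpha^2a}<\beta-\alpha a$.

*Proof.* We have $\beta-\alpha a=\gamma+\alpha v>0$ and $1-\alpha^2a=\tau^2+\alpha^2v$. Substituting $v=m/(1-ms)$ gives

$$
(\gamma+\alpha v)^2-(v-m)(\tau^2+\alpha^2v)=\frac{-q(m)}{1-ms}.
$$

The right side is positive by Lemma 1. ∎

**Theorem 3.** *Let $0\le\alpha<\beta<\rho<1$ and $0<m<m^*(\alpha,\beta,\rho)$. For small $\varepsilon$, the instance above is $\alpha$-removable, and it is $\beta$-robust even against unbounded adversaries. There is a constant $\epsilon_0>0$ such that every adversary who receives the whitenoise edit of fidelity $\rho$ and makes at most $e^{\epsilon_0d}$ queries has error at least $m-o(1)$.*

*Proof.* Robustness follows from the first rule. Consider $w=ux+\sqrt{1-u^2}\,G$ with $0\le u\le\alpha$. In probability, uniformly in $u$,

$$
\cos(w,x)\to u<\beta,\qquad\frac{\langle w,c\rangle}{|w|\sqrt d}\to ua\le\alpha a.
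$$

Hence the instance is $\alpha$-removable.

Define

$$
\psi_\pm(t)=t\pm b\sqrt{(1-t^2/a)_+}\,.
$$

The function $\psi_-$ increases for $t\ge0$. The function $\psi_+$ increases up to $t=a/\sqrt{a+b^2}=a/\sqrt{1-m}$, which exceeds $\alpha a$. By Lemma 5, we can choose $\varepsilon$ so that

$$
t<\alpha a+\varepsilon\ \Rightarrow\ \psi_+(t)+\varepsilon<\beta,\qquad
t\ge\alpha a+\varepsilon\ \Rightarrow\ \psi_-(t)-\varepsilon>2\alpha a-\beta. \tag{11}
$$

Run the adversary with the simulated detector

$$
D_c(w)=\mathbf 1\{w\neq0,\ \langle w,c\rangle\ge(\alpha a+\varepsilon)|w|\sqrt d\}.
$$

Its queries and output are then functions of $c$, $z$ and its coins. Since $1/v+s=1/m$, Gaussian conditioning gives $x=c+r+n$. Here $r\sim\mathcal N(0,b^2I)$ is a function of $(c,z)$ that is independent of $c$, and $n\sim\mathcal N(0,mI)$ is independent of $(c,z)$.

Scale a nonzero query so that $|w|^2=d$, and put $t=\langle w,c\rangle/d$. Except with probability $e^{-\Omega(d)}$, the quantities

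$$
|c|^2/d,\quad|r|^2/d,\quad\langle c,r\rangle/d,\quad|x|^2/d,\quad\langle w,n\rangle/d
$$

are within any prescribed constant of $a,\ b^2,\ 0,\ 1,\ 0$, respectively. For the last one we use that $w$ is independent of $n$. Applying Cauchy–Schwarz to $r$ and the component of $w$ orthogonal to $c$ then gives

$$
\psi_-(t)-\varepsilon\le\cos(w,x)\le\psi_+(t)+\varepsilon .
$$

By (11), this implies $D(w)=D_c(w)$. For small $\epsilon_0$, a union bound shows that the real and simulated executions coincide except with probability $e^{-\Omega(d)}$.

In the simulated execution, $\hat x-c-r$ is independent of $n$. Hence $|\hat x-x|^2$ stochastically dominates $m\chi^2_d$. In the real execution, it is therefore at least $(m-o(1))d$ with probability $1-o(1)$. ∎

To issue polynomially many objects, the provider samples independent pairs $(x,c)$, stores them, and accepts when any pair accepts. The outputs are independent standard Gaussians, so the scheme is perfectly undetectable. The other pairs can be handed to the adversary without affecting the simulation. Each adds only $e^{-\Omega(d)}$ to the acceptance probability of a whitenoise query.

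The instance is also invariant in law under a Haar transformation. Thus $m^*$ is the exact value for both parts of Theorem 2.

## 6 Performance Analysis

### 6.1 Reconstruction Error

The table evaluates (1) for $\beta=0.6$ and $\rho^2=0.75$. This fidelity corresponds to erasing a quarter of the latent, for which the error without the detector is $0.25$.

| Whitenoise threshold $\alpha$ | 0 | 0.3 | 0.5 | 0.58 | 0.6 |
|---|---|---|---|---|---|
| Critical error $m^*$ | 0.210 | 0.168 | 0.090 | 0.024 | 0 |

### 6.2 Number of Queries

The lower bound uses a randomized boundary, an idea of Linnartz and van Dijk [8].

**Theorem 4.** *Let $0\le\alpha<\beta<\rho<1$ and $\gamma=\beta-\alpha$. There is a $\beta$-robust, $\alpha$-removable latent instance with Gaussian $x$ such that every adversary with the whitenoise edit of fidelity $\rho$ and $M$ queries has error at least*

$$
\Bigl(\frac1{1-\rho^2}+\frac{144\,M}{\gamma^2d^2}\Bigr)^{-1}.
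$$

*In particular, any constant improvement on $1-\rho^2$ requires $\Omega(d^2)$ queries.*

*Proof.* Choose a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ up to $\alpha+\gamma/3$, equals $\pi/2$ from $\beta-\gamma/3$ on, and satisfies $|\vartheta'|\le6/\gamma$. Put $D(0)=0$ and

$$
D(w)=\sin^2\vartheta\Bigl(\frac{\langle w,x\rangle}{|w|\sqrt d}\Bigr).
$$

Both threshold properties follow from Gaussian concentration.

The Fisher information about $x$ in one answer is $4\vartheta'^2\,ww^\top/(|w|^2d)$. Its trace is at most $144/(\gamma^2d)$. Condition on $z$ and the adversary's coins. The scores of successive answers are martingale differences, so the information in the transcript has trace at most $144M/(\gamma^2d)$. Given $z$, the prior of $x$ is $\mathcal N(\rho z,(1-\rho^2)I)$. The van Trees inequality gives the bound. ∎

## 7 Discussion

### 7.1 Detectors with Stronger Capability

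The attack assumes that the detector does not react to its query history. Rate limits and query monitoring are outside our model. Theorem 4 gives them a basis: with a constant gap and a randomized boundary, $o(d^2)$ queries bring no asymptotic improvement in error. For Stable Diffusion 2.1, $d^2\approx2.7\times10^8$. We have not optimized constants, run experiments, or modeled inversion error.

### 7.2 Scalability of the Defense

The defense stores the issued latents and is tuned to one fidelity $\rho$. Theorem 3 makes no promise for more faithful copies.

The detector needs the pair $(x,c)$ only when $\cos(w,x)\ge2\alpha a-\beta$, and this threshold is close to $\beta$ when the gap is small. This suggests a stateless version built on a detector that recovers the issued latent, as in [3]. We do not prove that reduction here.

## 8 Related Works

### 8.1 Watermarking with Detector Access

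Pseudorandom codes were introduced in [4] and applied to images in [5]. Alrabiah et al. [6] obtained security with a decoding oracle in Hamming space. The closest works are [1, 2, 3], which study removal in the latent space. The attack in [2] recovers the secret transformation of one scheme, and the detector in [3] behaves as a spherical cap around each issued latent. Their security proofs concern adversaries who hold the issued latent, so our results do not contradict them. Lin, Shahabi and Song [13] design text watermarks whose detector recovers the source text as a feature. Here, recovery is forced by one-bit answers.

### 8.2 Oracle Attacks

Sensitivity attacks [7, 8, 9] probe a detector in order to remove a watermark, and [10] treats randomized detectors. Their analyses use a regular or parametric boundary. Center search in biometrics [11] recovers a template from a threshold matcher, and the spherical-cap case of Corollary 1 rests on the same geometry. Moran and Nesterova [12] study reconstruction from distance answers with a two-sided accuracy guarantee. Theorem 2 has neither a boundary model nor such a guarantee.

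Our attack borrows several ideas. Steering a random process by its conditional acceptance probability appears in computational concentration of measure [14], the Föllmer drift [15] and classifier guidance [17]. Revealing an observation in small Gaussian increments is the viewpoint of stochastic localization [16]. Estimating a gradient from signed probes is standard in decision-based attacks [18]. The new step is identity (9), which ties the progress of removal to the error of reconstruction.

## 9 Conclusion

For fixed, scale-invariant detectors in high dimension, the removal and whitenoise thresholds determine how much of a noised original can be kept secret. The optimal error is $m^*$, and any larger error is attainable with $O(d^2)$ queries. When the thresholds differ, this order of queries is optimal. When they coincide, the original can be recovered to arbitrarily small error. A secret Haar transformation extends the attack to every keyless edit of the same fidelity. A provider who wants to protect edited content must therefore concede an advantage over whitenoise or restrict access to the detector.
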